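# Near-Optimal Transients and Optimal Steady State in Linearized Voltage Control: A Local Probing Approach without Communication or a Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned local voltage controllers can be made stable and steady-state optimal, but these guarantees do not show that their transients are close to optimal. We study the joint transient and steady-state problem of Feng, Cui, Cortés and Shi on the linearized power flow model, after a step disturbance and with synchronized sampling. A barrier constraint lets each inverter move a fraction $\eta$ of the way to its limits per sample, so a transient lasts on the order of $1/\eta$ samples. We construct a controller that uses local memory but no communication, network model or training. With exact measurements it converges to the optimal steady state, and its cost exceeds that of the optimal centralized trajectory by $O(M\log^3(1/\eta))$. Here $M$ is an explicit bound on the cost of one sample, and the constant does not depend on the network. An excess of order $M$ is unavoidable without communication. In contrast, on a two-bus feeder every continuous, time-invariant, memoryless local policy that is steady-state optimal has an excess of order $M/\eta$. When voltage violations are heavily penalized, all such policies can be worse than the optimum by an arbitrarily large factor.

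## I. Introduction

After a change in load or generation, the inverters of a distribution grid should restore the voltages quickly and then settle at an economical operating point. They often have to do both without a communication network or a reliable feeder model.

The steady-state task is well understood on the linearized model, where local feedback performs gradient descent on a network-wide objective [2], [3]. For the transient, reinforcement learning with structured policies provides stability guarantees [4], [5]. Feng, Cui, Cortés and Shi [1] posed the two tasks as one problem. Their TASRL controller adds a neural policy to the steady-state gradient and filters the sum through a safe gradient flow [6]. Their theorem concerns stability and the steady state, and their evidence on the transient is numerical. Recently, Dong and Cui [7] showed that the gradient of a transient cost with respect to linear gains can be computed from local trajectories. Their problem is nonconvex, and its feasible controllers are linear. These works leave the following question open.

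> *Can inverters that neither communicate nor know the network match the transient of a fully informed central planner, and still reach the optimal steady state?*

The closest general result that we know is due to Miller and Davison [8]. For a strongly connected linear plant, they design periodic decentralized controllers that approach the centralized LQR cost. Their design uses the plant model and has no hard constraints. We seek a single controller for all networks, with constraints enforced at every sample and a loss that is uniform in the network.

Our approach is to compute the optimal trajectory during the first part of the transient itself. If all inverters perturb their setpoints by the entries of a vector $z$, each can read its own entry of $Xz$, where $X$ is the unknown voltage sensitivity matrix. Inverter probing has been used to identify feeders [9]. Here it serves only to multiply by $X$, which is never estimated. The difficulty is that each product takes time while the transient is already running. We show that about $\eta^{-1/2}$ products suffice to plan a trajectory of about $1/\eta$ samples, and that little is lost while they are being collected.

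For the linearized model, a step disturbance and a common clock, the contributions are as follows.

- We give a communication-free, model-free controller that reaches the optimal steady state and is within $O(M\log^3(1/\eta))$ of the centralized transient cost under exact measurements (Theorem 1). For the cost of [1], we also bound the effect of small model and measurement errors (Proposition 2).
- We show that no communication-free controller improves this worst-case bound by more than the logarithmic factor (Theorem 2(a)).
- We show that continuous, time-invariant, memoryless local policies cannot in general be optimal in both the transient and the steady state, even if they are designed with the model (Theorem 2(b), (c)). This covers TASRL for every choice of neural network weights.

Section II gives the model and Section III the problem and the controller. Section IV proves the guarantees, Section V proves the lower bounds, and Section VI concludes.

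## II. Model & Preliminaries

Absolute values and inequalities between vectors are componentwise. We write $\|z\|_A^2=z^\top Az$. The letter $C$ denotes absolute constants that may change from line to line.

### A. Branch Flow Model

In the linearized branch flow model, the voltages at buses $1,\dots,n$ depend on the reactive injections $q$ through

$$v(q)=Xq+v^{env}.\tag{1}$$

We use only that $X$ is symmetric, positive definite and entrywise nonnegative. This holds for every radial feeder with positive reactances. The injections lie in $\mathcal S_q=[\underline q,\bar q]$, and the desired voltage band is $\mathcal S_v=[\underline v,\bar v]$. Let $\Pi$ be the projection onto $\mathcal S_v$, and put

$$r=\bar q-\underline q>0,\qquad q^c=\tfrac12(\bar q+\underline q),\qquad W=\operatorname{diag}(r),\qquad \chi=Xr.$$

Thus $\chi_i$ is the largest change in $v_i$ that the inverters can cause.

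### B. Voltage Control Problem

As in [1], the optimal steady state $q^*$ minimizes over $\mathcal S_q$ the function

$$F(q)=\tfrac12q^\top Hq+q^\top(v^{env}-v^{nom}),\qquad H=C_q+X,\tag{2}$$

where $C_q\succeq0$ is a diagonal matrix of cost coefficients. Each entry of $\nabla F(q)=C_qq+v(q)-v^{nom}$ is locally measurable.

**Assumption 1.** $X$ and $v^{env}$ are constant from time $0$ on. The buses sample on a common clock that starts at time $0$. Bus $i$ knows its own limits, nominal voltage and cost coefficient, and measures $q_i$ and $v_i$ exactly.

**Assumption 2.** $v(q^*)\in\mathcal S_v$, and $\chi_i\le1$ p.u. for all $i$.

The first part of Assumption 2 is also assumed in [1]. The second is a mild restriction on scale.

## III. Joint Transient and Steady-State Performance Optimization

The safe gradient flow restricts the rate of change of $q$ to $[\alpha(\underline q-q),\alpha(\bar q-q)]$. With sampling period $h$, put $\eta=h\alpha$ and $\rho=1-\eta$. The admissible trajectories are then exactly

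$$q_{t+1}=\rho q_t+\eta s_t,\qquad s_t\in\mathcal S_q.\tag{3}$$

We call $s_t$ the *setpoint*, and assume $0<\eta\le1/2$ and $q_0\in\mathcal S_q$.

Fix $\kappa\ge0$ and weights $1\ge w_1\ge w_2\ge\dots\ge0$. The transient cost is

$$J=\sum_{t\ge1}w_t\Phi(q_t),\qquad \Phi(q)=F(q)-F(q^*)+\frac\kappa2\|v(q)-\Pi v(q)\|_W^2.\tag{4}$$

The weights allow any discount factor and any finite or infinite horizon. For $\kappa=0$, this is the sampled cost of [1] up to an additive constant. For $\kappa>0$, it also penalizes slow voltage recovery.

Let $J^*$ be the minimum of $J$ over all setpoint sequences. This is the cost of a central planner who knows $X$ and $v^{env}$. The goal is to approach $J^*$ from local information while ensuring $q_t\to q^*$. The parameters $\eta,\kappa,(w_t)$ are common to all buses.

In this section and the next, each bus shifts its coordinate so that $q_0=0$. Then $v(q)=Xq+v(0)$, $\nabla F(q)=Hq+\nabla F(0)$, and $|q|\le r$ on $\mathcal S_q$.

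### A. Multiplying by $X$ through the Grid

Put $\delta=\sqrt\eta$.

**Proposition 1 (Probe).** *Every trajectory satisfies*

$$v(s_t)=\big(v(q_{t+1})-\rho\,v(q_t)\big)/\eta.\tag{5}$$

*Let $\hat s\in\mathcal S_q$ and $|z|\le Br$, where $B>0$ is known to all buses. The setpoints*

$$s^\pm=(1-\delta)\hat s+\delta\big(q^c\pm z/(2B)\big)$$

*lie in $\mathcal S_q$, satisfy $|s^\pm-\hat s|\le\delta r$, and give $Xz=(B/\delta)(v(s^+)-v(s^-))$.*

*Proof.* Both identities hold because $v$ is affine. The other claims hold because $q^c\pm z/(2B)\in\mathcal S_q$. ∎

So if each bus holds $z_i$ and $\hat s_i$, it learns $(Xz)_i$ in two samples while staying close to the *nominal setpoint* $\hat s$.

### B. A Finite-Horizon Planning Problem

Define

$$L=\Big\lceil\tfrac12\log_2\tfrac1\eta\Big\rceil,\quad n_\ell=4(\ell+1)2^\ell,\quad N=4+\sum_{\ell=1}^{L+1}n_\ell,\quad T=N+\Big\lceil\tfrac2\eta\ln\tfrac1\eta\Big\rceil.$$

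Then $4^L\ge1/\eta$, $N\le CL/\sqrt\eta$ and $1\le\eta T\le CL$. The truncated cost is $J_T=\sum_{k=1}^T\omega_k\Phi(q_k)$, where $\omega_k=w_k$ for $k<T$ and $\omega_T=w_T/\eta$.

Put $a_{kt}=\eta\rho^{k-1-t}$ for $0\le t<k$, and $a_{kt}=0$ otherwise, so that $q_k=\sum_ta_{kt}s_t$. Summing geometric series gives

$$a_{kt}\le\eta,\qquad \sum_ta_{kt}\le1,\qquad \sum_{k=1}^T\omega_ka_{kt}\le1.\tag{6}$$

To make the cost quadratic, introduce an auxiliary vector $p$ and define

$$Q(q,p)=F(q)-F(q^*)+\tfrac\kappa2\|v(q)-\Pi v(0)-p\|_W^2.$$

The Hessian $\mathcal H$ of $Q$ acts by

$$\mathcal H(q,p)=(C_qq+Xq+\kappa Xe,\,-\kappa e),\qquad e=W(Xq-p).\tag{7}$$

A product with $\mathcal H$ therefore takes two probes, or four samples. Similarly, $\nabla Q(0)=(\nabla F(0)+\kappa Xe_0,-\kappa e_0)$ with $e_0=W(v(0)-\Pi v(0))$.

A *plan* is a sequence $x=(x_t)_{t=0}^{T-1}$ with $x_t=(s_t,u_t)\in\mathbb R^{2n}$. Its states are $y_k=(q_k,p_k)=\sum_ta_{kt}x_t$. Let $\mathcal P$ be the set of plans with

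$$s_t\in\mathcal S_q,\qquad |u_t|\le2\chi,\qquad \Pi v(0)+p_k\in\mathcal S_v\quad\text{for all }t,k.$$

This set is a product over the buses of compact convex sets. The planning objective is $G(x)=\sum_{k=1}^T\omega_kQ(y_k)$.

Let $\sigma_1\ge\dots\ge\sigma_T$ be the singular values of the $T\times T$ matrix $\Gamma=(\sqrt{\omega_k}\,a_{kt})$. Let $\phi_1,\dots,\phi_T$ be corresponding orthonormal right singular vectors. They do not depend on the network and are fixed in advance. In terms of the *modes* $x^j=\sum_t\phi_j(t)x_t$,

$$G(x)=G(0)+\langle c,x\rangle+\frac12\sum_j\sigma_j^2\|x^j\|_{\mathcal H}^2,\tag{8}$$

where $c_t=(\sum_k\omega_ka_{kt})\nabla Q(0)$. Finally, define the positive diagonal matrices

$$\Lambda=C_q+\operatorname{diag}(\chi_i/r_i),\qquad D=(1+2\kappa)\operatorname{diag}(\Lambda,W).$$

### C. A Multirate Planner

Evaluating one full gradient of (8) takes $T$ products, which is longer than the transient. We therefore refresh mode $j$ only in proportion to $1/j$. The method builds on accelerated gradient sliding [10], multirate updates with mixed proximal terms [11], and the optimistic interpretation of acceleration [12].

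Fix integers $m_j\ge1$ and $\beta>0$. The planner builds a piecewise constant path $x(\tau)\in\mathcal P$ over an artificial time $\tau\in(0,1]$. For mode $j$, cut this interval at $\tau_{jk}=(k/m_j)^2$ into windows $k=1,\dots,m_j$ of lengths $d_{jk}=\tau_{jk}-\tau_{j,k-1}$.

Let $b_{jk}$ be the mean of $x^j(\tau)$ over window $k$, and $\bar b_{jk}$ its mean over $(0,\tau_{jk}]$. Put $b_{j0}=\bar b_{j0}=0$. At the start of window $k$, form

$$z_{jk}=\frac{\tau_{j,k-1}\bar b_{j,k-1}+d_{jk}b_{j,k-1}}{\tau_{jk}}$$

and obtain $\mathcal Hz_{jk}$. No product is needed for $k=1$, since $z_{j1}=0$. With $k=k(j,\tau)$ the current window of mode $j$, set

$$x(\tau)=\arg\min_{x\in\mathcal P}\ \langle c,x\rangle+\sum_j\Big[\sigma_j^2\langle\mathcal Hz_{jk},x^j\rangle+\frac{\beta}{2d_{jk}}\|x^j-b_{j,k-1}\|_D^2\Big].\tag{9}$$

The output is $\bar x=\int_0^1x(\tau)\,d\tau\in\mathcal P$. Since $D$ is diagonal and $\mathcal P$ is a product, (9) splits into one quadratic program per bus. The planner *at resolution $m$* uses $m_j=\lceil m/j\rceil$ and $\beta=(12\eta T/m)^2$.

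### D. The Controller

As in real-time iteration schemes [13], the controller acts before its computation has finished.

---

**Algorithm 1** (each bus executes its own component)

1. *Samples $0$ to $3$.* With $\hat s=0$ and $B=1$, probe for $\chi=Xr$ and $Xe_0$. All later probes use $B=3\sqrt T$.

2. *Epochs $\ell=1,\dots,L$, of $n_\ell$ samples each.* Keep $\hat s$ fixed during the epoch, and apply it in any sample not used by a probe. Run the planner at resolution $2^\ell$. With one more product, compute $\hat\lambda^\ell=\nabla_{s_0}G(\bar x)$. At the end of the epoch, set $\hat s_i=\underline q_i$ if $\hat\lambda_i^\ell\ge0$, and $\hat s_i=\bar q_i$ otherwise.

3. *Epoch $L+1$, of $n_{L+1}$ samples.* The nominal setpoints $\hat s_t$ are now determined for all $t<N$. Run the planner in the same way at resolution $2^{L+1}$, with $\mathcal P$ replaced by $\mathcal P'=\{x\in\mathcal P:s_t=\hat s_t\text{ for }t<N\}$.

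4. *Samples $N\le t<T$.* Apply the setpoints of the plan from Step 3.

5. *Samples $t=T+k-1$, $k\ge1$.* Put $\theta_k=(2k-1)/k^2$ and $\xi_0=\bar\xi_0=0$. Apply the setpoint $z_k=(1-\theta_k)\bar\xi_{k-1}+\theta_k\xi_{k-1}$, read $\nabla F(z_k)$ using (5), and update
$$\xi_k=\Big[\xi_{k-1}-\tfrac{2k-1}4\Lambda^{-1}\nabla F(z_k)\Big]_{\underline q}^{\bar q},\qquad \bar\xi_k=(1-\theta_k)\bar\xi_{k-1}+\theta_k\xi_k.$$

---

The brackets denote projection onto $\mathcal S_q$. Step 5 is a standard form of Nesterov's accelerated method; see [14].

## IV. Transient and Steady-State Optimality Guarantees

Define

$$M_F=\max_{\mathcal S_q}F-\min_{\mathcal S_q}F,\qquad M=(1+\kappa)M_F.$$

By Lemma 1 below, no sample costs more than $M$.

**Theorem 1 (Transient Near-Optimality and Steady-State Optimality).** *There is an absolute constant $C$ with the following property. For every network (1) and disturbance satisfying Assumptions 1 and 2, every $q_0\in\mathcal S_q$, every $\eta\in(0,1/2]$ and every cost (4), Algorithm 1 produces an admissible trajectory with $q_t\to q^*$ and*

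$$J\le J^*+CM\ln^3(1/\eta).$$

For a fixed instance with $q_0\ne q^*$ and $w_t\equiv1$, the optimum $J^*$ is of order $1/\eta$. Hence $J/J^*=1+O(\eta\log^3(1/\eta))$. In physical time the cost is $hJ$, and for fixed $\alpha$ the gap is $O(Mh\log^3(1/h))$. The number of buses, the topology and the conditioning of $X$ affect this last bound only through $M$.

The proof uses four lemmas.

**Lemma 1.** *We have $H\preceq\Lambda$, $\mathcal H\preceq D$, $\|r\|_\Lambda^2\le8M_F$ and $\|(r,2\chi)\|_D^2\le CM$. For $q\in\mathcal S_q$,*

$$|v(q)-\Pi v(q)|\le\chi,\qquad 0\le\Phi(q)\le(1+\kappa)\big(F(q)-F(q^*)\big),\qquad r^\top|\nabla\Phi(q)|\le CM.$$

*Proof.* Since $X_{ij}\ge0$ and $2z_iz_j\le z_i^2r_j/r_i+z_j^2r_i/r_j$, we have $X\preceq\operatorname{diag}(\chi_i/r_i)\preceq W^{-1}$. Hence $H\preceq\Lambda$ and $XWX\preceq X\preceq H$. Therefore

$$\|(q,p)\|_{\mathcal H}^2=\|q\|_H^2+\kappa\|Xq-p\|_W^2\le(1+2\kappa)\|q\|_H^2+2\kappa\|p\|_W^2\le\|(q,p)\|_D^2.$$

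Next, $\|r\|_\Lambda^2=\|r\|_H^2=4(F(\bar q)+F(\underline q)-2F(q^c))\le8M_F$ and $\|\chi\|_W^2\le\|r\|_H^2$. These bound $\|(r,2\chi)\|_D^2$.

Because $v(q^*)\in\mathcal S_v$, we have $|v(q)-\Pi v(q)|\le|X(q-q^*)|\le\chi$. So the penalty in (4) is at most $\frac\kappa2\|q-q^*\|_H^2\le\kappa(F(q)-F(q^*))$.

Finally, $r^\top|\nabla F(q^c)|$ is the difference of the values of $F$ at two opposite corners of $\mathcal S_q$, so it is at most $M_F$. Since $\nabla\Phi=\nabla F+\kappa XW(v-\Pi v)$, we obtain $r^\top|\nabla\Phi(q)|\le M_F+\frac12\|r\|_H^2+\kappa\|\chi\|_W^2\le CM$. ∎

**Lemma 2.** *Let $G$ be any function of the form (8), with $0\preceq\mathcal H\preceq D$ and $D\succ0$. Let $\mathcal P$ be any nonempty compact convex set. If $\beta\ge4\sigma_j^2/m_j^2$ for all $j$, then for every $x'\in\mathcal P$,*

$$G(\bar x)\le G(x')+\frac\beta2\sum_t\|x'_t\|_D^2.$$

*If an error term $\langle\Delta(\tau),x\rangle$ is added to the objective in (9), the bound holds with $\int_0^1\langle\Delta(\tau),x'-x(\tau)\rangle\,d\tau$ added on the right.*

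*Proof.* Put $g_j(z)=\frac12\sigma_j^2\|z\|_{\mathcal H}^2$, and let $g_{jk}\le g_j$ be its affine tangent at $z_{jk}$. Optimality in (9) gives

$$\begin{aligned}&\langle c,x(\tau)-x'\rangle+\sum_j\big[g_{jk}(x^j(\tau))-g_{jk}(x'^j)\big]\\&\quad\le\sum_j\frac\beta{2d_{jk}}\Big[\|x'^j-b_{j,k-1}\|_D^2-\|x'^j-x^j(\tau)\|_D^2-\|x^j(\tau)-b_{j,k-1}\|_D^2\Big].\end{aligned}$$

An error term adds $\langle\Delta(\tau),x'-x(\tau)\rangle$ on the right and is carried through the rest of the proof unchanged.

Integrate over $\tau$, treating each mode window by window. By Jensen's inequality we may replace $x^j(\tau)$ by $b_{jk}$ in the two negative terms. The first two terms then telescope in $k$. Using $g_{jk}\le g_j$ and the orthonormality of the $\phi_j$, we get

$$\langle c,\bar x\rangle+\sum_{j,k}\Big[d_{jk}g_{jk}(b_{jk})+\frac\beta2\|b_{jk}-b_{j,k-1}\|_D^2\Big]\le G(x')-G(0)+\frac\beta2\sum_t\|x'_t\|_D^2.\tag{10}$$

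Now fix $j$ and drop it from the notation. We have $\tau_k\bar b_k=\tau_{k-1}\bar b_{k-1}+d_kb_k$ and $\bar b_k-z_k=(d_k/\tau_k)(b_k-b_{k-1})$. Since $g$ is quadratic,

$$\begin{aligned}\tau_kg(\bar b_k)&=\tau_kg_k(\bar b_k)+\tau_kg(\bar b_k-z_k)\\&\le\tau_{k-1}g(\bar b_{k-1})+d_kg_k(b_k)+\frac{\sigma^2d_k^2}{2\tau_k}\|b_k-b_{k-1}\|_D^2.\end{aligned}$$

Here $\sigma^2d_k^2/\tau_k=\sigma^2(2k-1)^2/(km_j)^2\le\beta$. Summing over $k$ shows that $g_j(\bar x^j)$ is at most the sum over $k$ of the brackets in (10). The left side of (10) is thus at least $G(\bar x)-G(0)$. ∎

**Lemma 3.** *$\sigma_j\le6\eta T/j$ for all $j$.*

*Proof.* Let $A=(a_{kt})$. For a scalar sequence $x$, put $y=Ax$ and $y_0=0$. Summing the identity

$$(y_k-\rho y_{k-1})^2=\rho(y_k-y_{k-1})^2+\eta(y_k^2-\rho y_{k-1}^2)$$

gives $\eta^2\|x\|^2\ge\frac12\sum_{k=1}^T(y_k-y_{k-1})^2$. The last sum is a quadratic form in $y$ whose $j$th smallest eigenvalue is $4\sin^2\frac{(2j-1)\pi}{4T+2}\ge(\frac{2j}{3T})^2$. Hence $\sigma_j(A)\le3\eta T/j$.

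Every row of $\Gamma$ except the last is the corresponding row of $A$ times a number in $[0,1]$. By interlacing, $\sigma_{j+1}\le\sigma_j(A)\le6\eta T/(j+1)$. Finally, (6) and the Cauchy–Schwarz inequality give $\|\Gamma x\|^2\le\sum_{k,t}\omega_ka_{kt}x_t^2\le\|x\|^2$, so $\sigma_1\le1\le\eta T$. ∎

**Lemma 4.** *For every sequence $s$ of $T$ setpoints, $\min\{G(s,u):(s,u)\in\mathcal P\}=J_T(s)$. The minimum is attained with $p_k=\Pi v(q_k)-\Pi v(0)$. Moreover, $\min_{\mathcal P}G\le J^*+M$.*

*Proof.* The constraint on $p_k$ implies $Q(y_k)\ge\Phi(q_k)$, with equality for the stated $p_k$. That choice satisfies $p_0=0$, $|p_k|\le\chi$ and $|p_{k+1}-p_k|\le\eta\chi$. It is generated by $u_k=p_k+(p_{k+1}-p_k)/\eta$, and $|u_k|\le2\chi$.

For the last claim, take an optimal trajectory for $J$. One exists because $J$ is lower semicontinuous on the compact set $\mathcal S_q^{\mathbb N}$. Let $R_t=\sum_{k\ge t}w_k\Phi(q_k)$. Switching to the setpoint $q^*$ at time $t$ would, by convexity, make the stage cost at time $k$ at most $\rho^{k-t}\Phi(q_t)$. Optimality therefore gives $R_t\le w_t\Phi(q_t)/\eta$.

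It follows that $R_1\le M/\eta$ and $R_{t+1}=R_t-w_t\Phi(q_t)\le\rho R_t$. Along this trajectory,

$$J_T\le J^*+R_T/\eta\le J^*+\rho^{T-1}M/\eta^2\le J^*+M.\qquad∎$$

### A. Proof of Theorem 1

*Step 1: the algorithm is well defined.* At resolution $m=2^\ell$, the planner needs

$$\sum_j(\lceil m/j\rceil-1)<m(1+\ln m)\le(\ell+1)2^\ell$$

products. The vector $\hat\lambda^\ell$ needs one more, with argument $\sum_k\omega_ka_{k0}\bar y_k$, where $\bar y_k$ are the states of $\bar x$. So $n_\ell$ samples suffice.

By (6) and $\|\phi_j\|_1\le\sqrt T$, every argument $z$ of a product satisfies $|z|\le\sqrt T(r,2\chi)$. The vector $e$ in (7) then satisfies $|e|\le3\sqrt T\,r$. Also $|e_0|\le r$ by Lemma 1. Proposition 1 thus applies to every probe, and all setpoints lie in $\mathcal S_q$.

*Step 2: accuracy of the planner.* By Lemmas 1–3, the output of epoch $\ell$ minimizes $G$ over its feasible set up to an error

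$$\varepsilon_\ell\le C\Big(\frac{\eta T}{2^\ell}\Big)^2TM\le\frac{CML^3}{\eta\,4^\ell}.\tag{11}$$

Let $x^o=(s^o,u^o)$ minimize $G$ over $\mathcal P$, with $p_k$ chosen as in Lemma 4. Define the costates

$$\lambda_t=\nabla_{s_t}G(x^o)=\sum_k\omega_ka_{kt}\nabla\Phi(q_k^o).$$

Lemma 1 and (6) give $r^\top|\lambda_t|\le CM$. The recursion $\lambda_t=\eta w_{t+1}\nabla\Phi(q_{t+1}^o)+\rho\lambda_{t+1}$, valid for $t<N$, then gives

$$r^\top|\lambda_t-\lambda_0|\le CM\eta t\qquad(t<N).\tag{12}$$

For $\ell\le L$, the vector $\hat\lambda^\ell-\lambda_0$ is the first block of $\sum_k\omega_ka_{k0}\mathcal H(\bar y_k-y_k^o)$. Optimality of $x^o$ implies $\frac12\sum_k\omega_k\|\bar y_k-y_k^o\|_{\mathcal H}^2\le\varepsilon_\ell$. Also $\mathcal HD^{-1}\mathcal H\preceq\mathcal H$ and $\sum_k\omega_ka_{k0}^2\le\eta$. With $D_q=(1+2\kappa)\Lambda$, the Cauchy–Schwarz inequality yields

$$\|\hat\lambda^\ell-\lambda_0\|_{D_q^{-1}}^2\le2\eta\varepsilon_\ell\le CML^34^{-\ell}.\tag{13}$$

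*Step 3: the cost of acting before the plan is known.* Let $x'\in\mathcal P'$ be $x^o$ with $s_t^o$ replaced by $\hat s_t$ for $t<N$. This changes $q_k$ by at most $\gamma_kr$, where $\gamma_k=\sum_{t<N}a_{kt}$. By (6), $\gamma_k\le\eta N$ and $\sum_k\omega_k\gamma_k\le N$. The quadratic term in the expansion of $G$ about $x^o$ is therefore at most $CM\eta N^2$. Together with (12), this gives

$$G(x')-G(x^o)\le\sum_{t<N}\lambda_0^\top(\hat s_t-s_t^o)+CM\eta N^2,\tag{14}$$

and $\eta N^2\le CL^2$. The first $4+n_1=20$ terms of the sum contribute at most $CM$.

Call epoch $\ell+1$ *wrong* for bus $i$ if its nominal setpoint does not minimize $\lambda_{0,i}s$ over $s\in[\underline q_i,\bar q_i]$. In a wrong epoch, bus $i$ contributes at most $r_i|\lambda_{0,i}|$ per sample to (14), and the sign rule implies $|\lambda_{0,i}|\le|\hat\lambda_i^\ell-\lambda_{0,i}|$. In the other epochs its contribution is nonpositive.

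The epoch lengths at least double, so the wrong epochs of bus $i$ together last at most twice as long as the last of them. The remaining terms of the sum are thus at most

$$\begin{aligned}2\sum_ir_i\max_{\ell\le L}n_{\ell+1}|\hat\lambda_i^\ell-\lambda_{0,i}|&\le2\|r\|_{D_q}\Big(\sum_{\ell=1}^Ln_{\ell+1}^2\|\hat\lambda^\ell-\lambda_0\|_{D_q^{-1}}^2\Big)^{1/2}\\&\le CML^3,\end{aligned}\tag{15}$$

by (13) and $n_{\ell+1}\le CL2^\ell$. Hence $G(x')\le G(x^o)+CML^3$.

By (11), $\varepsilon_{L+1}\le CML^3$. By Lemma 4, the setpoints of the final plan therefore have $J_T\le J^*+CML^3$. The applied setpoints differ from these only for $t<N$, and by at most $\delta r$. By (6) and Lemma 1, this changes $J_T$ by at most $CMN\delta\le CML$. The actual trajectory thus satisfies

$$J_T\le J^*+CML^3.\tag{16}$$

*Step 4: the steady state.* For $k\ge T$, convexity gives $\Phi(q_k)\le\rho^{k-T}\Phi(q_T)+\sum_{T\le t<k}a_{kt}\Phi(s_t)$. Since the weights are nonincreasing,

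$$J\le J_T+\sum_{t\ge T}w_t\Phi(s_t).\tag{17}$$

Put $E=F-F(q^*)$. For each $m$, the first $m$ iterations of Step 5 of the algorithm coincide with the planner for $F$ on $\mathcal S_q$, with a single mode, $\sigma_1=1$, $m_1=m$, $\beta=4/m^2$ and metric $\Lambda$. Lemma 2 gives $E(\bar\xi_m)\le2\|r\|_\Lambda^2/m^2$.

It remains to pass from $\bar\xi_k$ to the applied setpoints $z_k$. Write $E(q)=E_1(q)+\frac12\|q-q^*\|_H^2$, where $E_1(q)=\nabla F(q^*)^\top(q-q^*)$ is affine and nonnegative on $\mathcal S_q$. For $k\ge2$,

$$\theta_kE_1(\xi_{k-1})\le\theta_{k-1}E_1(\xi_{k-1})\le E_1(\bar\xi_{k-1}),$$

so $E_1(z_k)\le2E_1(\bar\xi_{k-1})$. Also $|z_k-\bar\xi_{k-1}|\le2r/k$. Therefore

$$E(z_k)\le2E(\bar\xi_{k-1})+4\|r\|_\Lambda^2/k^2\le CM_F/k^2.\tag{18}$$

By Lemma 1, the sum in (17) is at most $CM$. With (16) and $L\le C\ln(1/\eta)$, this proves the cost bound. Since $H\succ0$, (18) gives $z_k\to q^*$, and (3) then gives $q_t\to q^*$. ∎

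### B. Model and Measurement Errors

Probing divides small voltage differences by $\eta\delta$. This amplifies measurement noise by a factor that is independent of $n$. A smooth departure from (1) enters a probe only at its own relative size.

Suppose the readings are $v(q_t)+\psi(q_t)+\zeta_t$, with $\psi$ twice continuously differentiable. Suppose that for some $\nu\le1/16$, all $q\in\mathcal S_q$ and all $|z|,|z'|\le r$,

$$|\psi(q)|,\ |\psi'(q)z|,\ |\psi''(q)[z,z']|\le\nu\chi,\qquad|\zeta_t|\le\nu\eta^{3/2}\chi.\tag{19}$$

**Proposition 2.** *Let $\kappa=0$, and replace the exact voltage measurements in the hypotheses of Theorem 1 by (19). Run Algorithm 1 without the auxiliary variables $p,u$, and with twice the measured value of $\chi$ in $\Lambda$. The trajectory is admissible and, with $J$ and $J^*$ defined by (1)–(4),*

$$J\le J^*+CM\Big(L^3+\frac{\nu L^2}\eta+\nu\sum_tw_t\Big).$$

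*Proof.* Write $\psi_t=\psi(q_t)$. In a probe started at time $t$, the error due to $\psi$ is

$$-\frac B{\eta\delta}\big[(\psi_{t+2}-2\psi_{t+1}+\psi_t)+\eta(\psi_{t+1}-\psi_t)\big].$$

Each increment of $q$ is at most $\eta r$, and $|q_{t+2}-2q_{t+1}+q_t|\le(\eta\delta+\eta^2)r$. By Taylor's theorem, the bracket is at most $(\eta\delta+3\eta^2)\nu\chi\le4\eta\delta\nu\chi$ in absolute value. The noise contributes at most the same amount. So a probe has error at most $8\nu B\chi$. Likewise, the readings of $v(0)$ and of (5) have error at most $4\nu\chi$.

Twice the measured $\chi$ therefore lies in $[\chi,3\chi]$, so $H\preceq\Lambda$ and $\|r\|_\Lambda^2\le CM$ still hold. The probed vectors keep their bounds, so the trajectory is admissible.

We have $\chi^\top r\le8M$, and $\sum_j\sigma_j^2\le\eta T$ by (6). The error term of Lemma 2 thus adds at most

$$C\nu MT\Big(1+\sum_j\sigma_j^2\Big)\le C\nu ML^2/\eta$$

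to (11). Including the error of the last product, the bound (13) becomes $CM(L^34^{-\ell}+\nu L^2+\nu^2T)$. This adds at most

$$CMN(L\sqrt\nu+\nu\sqrt T)\le CML^2(1+\nu/\eta)$$

to (15). Finally, Lemma 2 adds $C\nu M$ to the bound on $E(\bar\xi_m)$, and hence to (18). Substituting in (17) completes the proof. ∎

That gradient errors need not accumulate in accelerated methods on bounded sets is known from [15].

## V. Lower Bounds on Two-Bus Feeders

**Definition 1.** A *memoryless local policy* is an admissible rule $q_{t+1,i}=q_{t,i}+hf_i(q_{t,i},v_{t,i})$ with continuous, time-invariant functions $f_i$. These may depend on $X$, $\eta$ and all other problem data except $v^{env}$ and $q_0$. The policy is *steady-state optimal* if $q_t\to q^*$ from every $q_0\in\mathcal S_q$, for every $v^{env}$ with $v(q^*)\in\mathcal S_v$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold on two-bus instances satisfying Assumptions 1 and 2, with $q_0=0$ and $w_t\equiv1$.*

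*(a) Let $\kappa=0$. On one fixed feeder, for every $\eta\in(0,1/2]$ and every communication-free controller, even one that knows $X$, some disturbance gives $J-J^*\ge c_0M$.*

*(b) Let $\kappa=0$. On the same feeder, with one fixed disturbance, every steady-state optimal memoryless local policy has $J-J^*\ge c_0M/\eta$.*

*(c) For every $K\ge2$ there are a feeder, a disturbance and a penalty $\kappa$ such that, for all $\eta\le1/(10K)$, every such policy has $J\ge c_0KJ^*$. Its time to reach $\mathcal S_v$ is also at least $c_0K$ times the minimum.*

All examples use

$$X=\mu\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad C_q=\mu I,\quad\underline q=-\bar q,\quad v^{nom}=\mathbf 1,\quad\mathcal S_v=[0.95,1.05]^2,$$

with $\chi_i\le0.02$, and with $|v_1-1|\le0.02$ throughout $\mathcal S_q$. The next lemma shows that steady-state optimality prevents bus 1 from anticipating or assisting bus 2.

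**Lemma 5.** *On these feeders, every steady-state optimal memoryless local policy satisfies*

$$f_1(q_1,v_1)\,(\mu q_1+v_1-1)\le0\qquad\text{whenever }|v_1-1|\le0.02.$$

*Proof.* For $v^{env}=\mathbf 1$ we have $q^*=0$. Convergence and continuity give $f_2(0,1)=0$. Consider the convex set

$$U=\{(q_1,v_1):\underline q_1\le q_1<\bar q_1,\ |v_1-1|\le0.02,\ \mu q_1+v_1-1<0\}.$$

Suppose $f_1$ vanishes at $(q_1,v_1)\in U$. Choose $v^{env}$ so that $v(q_1,0)=(v_1,1)$. All attainable voltages are then within $0.04$ of $1$, so $v(q^*)\in\mathcal S_v$. The point $(q_1,0)$ is an equilibrium. It is not optimal, since $\nabla_1F<0$ and $q_1<\bar q_1$. This is a contradiction.

So $f_1$ has constant sign on $U$. If $(q_1,v_1)\in U$, then $(\underline q_1,v_1)\in U$, and admissibility forces $f_1\ge0$ there. Hence $f_1>0$ on $U$, and continuity covers $q_1=\bar q_1$. The case $\mu q_1+v_1-1>0$ is symmetric. ∎

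The TASRL controller satisfies this inequality directly, because its neural term vanishes inside the voltage band. The proofs of (b) and (c) use only this inequality and admissibility, so both apply to TASRL however it is trained.

### A. Proof of Theorem 2(a) and (b)

Take $\mu=10^{-3}$ and $\bar q=(1,3)$. Consider the disturbances

$$v^{env}_A=\mathbf 1+\mu(-\tfrac14,-8),\qquad v^{env}_B=\mathbf 1+\mu(-\tfrac14,8).$$

Their optima are $q^A=(-1,3)$ and $q^B=(1,-3)$, and $M=54\mu$ in both cases.

In case $A$, the constant setpoint $q^A$ gives $\nabla F(q_k)=\mu(\frac34-\rho^k,-8\rho^k)$. Put $\lambda_t=\sum_{k>t}a_{kt}\nabla F(q_k)$. Since $\sum_{k>t}a_{kt}\rho^k=\rho^{t+1}/(1+\rho)\le\frac12$, we have $\lambda_{t,1}\ge\mu/4$ and $\lambda_{t,2}\le0$.

By convexity, any other setpoint sequence costs at least $\sum_t\lambda_t^\top(s_t-q^A)\ge0$ more. The order of summation may be exchanged here, because the constant part of the gradient contributes nonnegative terms and the rest is absolutely summable. So the constant setpoint is optimal.

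In case $B$, the constant setpoint $q^B$ gives $\nabla F(q_k)=\mu(-\frac54+\rho^k,8\rho^k)$, and the same argument applies. Thus

$$J-J^*\ge\frac\mu4\sum_{t\ge0}(1+s_{t,1})\ \text{ in case }A,\qquad J-J^*\ge\frac\mu4\sum_{t\ge0}(1-s_{t,1})\ \text{ in case }B.\tag{20}$$

Bus 1 makes the same first measurement in both cases, so it chooses the same $s_{0,1}$. One of the two gaps is then at least $\mu/4$, which proves (a).

For (b), consider case $A$. Every admissible trajectory has $|q_t|\le\eta t\bar q$, so $\nabla_1F(q_t)\le\mu(5\eta t-\frac14)<0$ for $0\le t<1/(20\eta)$. Lemma 5 and induction give $s_{t,1}\ge q_{t,1}\ge0$ at these times. By (20), $J-J^*\ge\mu/(80\eta)$. ∎

### B. Proof of Theorem 2(c)

Take $\bar q=(K,1)$, $\mu=10^{-3}/K$, $v^{env}=(1,\,0.95-\mu)$ and $\kappa=KM_F/\mu^2$. Then $\nabla_1F=\mu(2q_1+q_2)$, and $\nabla_2F<0$ on $\mathcal S_q$. So $q^*=(-\frac12,1)$ and $v(q^*)\in\mathcal S_v$. The only possible voltage violation is at bus 2, and its penalty is $\kappa\mu^2(1-q_1-2q_2)_+^2$.

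Under a policy satisfying Lemma 5, $q_1$ can increase only when $q_1\le-q_2/2$, and then by at most $2K\eta$. Since $|q_{t,2}|\le\eta t$, induction gives $q_{t,1}\le\eta t/2+2K\eta$. For $t\le1/(10\eta)$ we therefore have $q_{t,1}+2q_{t,2}\le\frac12$. The voltage has not recovered by this time, and

$$J\ge\Big\lfloor\frac1{10\eta}\Big\rfloor\frac{\kappa\mu^2}4\ge\frac{\kappa\mu^2}{80\eta}.$$

For comparison, apply the setpoint $(K,1)$ for $t_1=\lceil1/(K\eta)\rceil\le2/(K\eta)$ samples, and $q^*$ afterwards. At time $t_1$,

$$q_1+2q_2=(K+2)(1-\rho^{t_1})\ge(K+2)(1-e^{-1/K})\ge\frac{K+2}{K+1}>1.$$

The voltages are then in $\mathcal S_v$, and they stay there by convexity. Hence

$$J^*\le t_1(\kappa\mu^2+M_F)+\frac{M_F}\eta\le\frac{4\kappa\mu^2}{K\eta}.$$

The cost ratio is at least $K/320$, and the ratio of recovery times is at least $K/20$. ∎

## VI. Conclusions

On the linearized model, after a step disturbance, synchronized inverters with local memory can solve the joint problem of [1] up to an excess cost of $O(M\log^3(1/\eta))$. They need no communication, network model or training, and the bound is optimal up to the logarithmic factor. The memoryless policies of Definition 1 cannot do this, because steady-state optimality fixes the direction in which a bus with acceptable voltage may move.

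The guarantee concerns fast sampling. The constants have not been optimized, the bound is not informative at the value $\eta=1/2$ simulated in [1], and we report no experiments. Each bus must solve quadratic programs with $2T$ variables, and the schedule must be restarted after a new disturbance. Open problems are the exact power of the logarithm, asynchronous clocks, continually varying loads, and optimality under the exact AC equations.
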